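# Stretched-Exponential Precision at the Invertibility Boundary of Copula-Based Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the boundary of its invertibility region, the coefficient of a Gaussian MA(1) process can be estimated with an error of order $1/n$. We determine what replaces this unit-root theory for copula moving aggregate and copula-ARMA(1,1) processes with positive analytic copula densities and a monotone residual recursion. The best attainable error for a $d$-dimensional parameter is $\exp\{-(D_d+o_P(1))\sqrt n\}$, where $D_d$ is the depth of the $d$-th deepest valley of a Brownian path. We construct confidence sets of this size. On average over a shrinking neighbourhood, no estimator does better and the posterior median attains the bound. Two simple hypotheses are separated by the deepest valley alone, and we find the limit of their total variation distance. For the Frank-MAG(1) process the boundary is at $e^2$, and $D_1$ is distributed as half the range of a Brownian motion with variance $4-\pi^2/3$.

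*Keywords:* Copula-based time series, Invertibility, Lyapunov exponent, Non-regular estimation, Unit root

## 1. Introduction

Copulas allow the serial dependence of a stationary series to be specified separately from its marginal distribution. Joe (2014, Sect. 3.14) went beyond the Markov case by combining an autoregressive copula $C_\theta$ with a moving aggregate (MAG) copula $K_\theta$. At orders $(1,1)$ the updating equations are

$$U_t=K_\theta^{-1}(\varepsilon_t\mid W_{t-1}),\qquad W_t=C_\theta^{-1}(\varepsilon_t\mid W_{t-1}),\qquad \varepsilon_t\overset{iid}{\sim}U(0,1),\tag{1}$$

where the inverses are conditional quantile functions. The process is stationary and only $U_1,\dots,U_n$ are observed. If $C_\theta$ is the independence copula, then $W_t=\varepsilon_t$ and (1) is the MAG(1) process.

Pappert and Joe (2026) study this model and point to a critical strength of dependence, beyond which the recursion that recovers the innovations breaks down. For the Gaussian copula this is the MA(1) unit root, where two equivalent representations meet. For the Gumbel copula they explore the likelihood by simulation, and they raise the possibility of near non-identifiability. We ask how precisely the parameter can be learned at the critical value of a non-Gaussian model.

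Three lines of work are related. First, the linear unit root is well understood, and the Gaussian likelihood estimator has error $O_P(1/n)$ (Davis and Dunsmuir, 1996; Davis and Song, 2011). Second, Chan and Tong (2010) and Sorokin (2011) describe the local invertibility of non-linear models by the sign of a Lyapunov exponent. The likelihood theory of Straumann and Mikosch (2006), Wintenberger (2013) and Pappert (2024) needs a contracting recursion, which excludes the boundary. Third, in deterministic dynamics an exponent fluctuating about zero is known to obstruct shadowing (Dawson et al., 1994), and polynomial rates faster than $n^{-1/2}$ have been reported (Horbelt and Timmer, 2003). We know of no earlier determination of the optimal precision at a non-linear invertibility boundary.

The mechanism is as follows. Suppose that the recursion contracts by a factor $e^{-h}$ and then expands by $e^{h}$. The latent state at the junction is then determined twice, once from each side, to within $e^{-h}$. The two values must agree, and this constrains one direction of the parameter to the same accuracy. At the boundary the logarithm of the expansion is a centred random walk, so $h$ can be of order $\sqrt n$. We prove that this description is exact at the exponential scale.

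a) We find the limiting total variation distance between the laws at two parameters that are $e^{-a\sqrt n}$ apart.

b) We construct confidence sets that are valid on the whole parameter space. At the boundary their diameter is governed by the $d$-th deepest valley of the walk.

c) We prove the matching lower bound for all estimators and show that the posterior median attains it.

d) We compute the limit law, and the boundary for the Frank and Plackett families.

Sect. 2 states the results, Sect. 3 gives examples and Sect. 4 discusses their scope. All proofs are in the Appendix.

## 2. The copula-ARMA model at its critical value

### 2.1. The residual recursion

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. Eliminating $\varepsilon_t$ from (1) gives

$$W_t=f_\theta(U_t,W_{t-1}),\qquad f_\theta(u,x)=C_\theta^{-1}\big(K_\theta(u\mid x)\mid x\big).$$

Let $q_\theta(\cdot,x)$ be the inverse of $f_\theta(\cdot,x)$. A *$\vartheta$-orbit* is a sequence in $[0,1]$ with $e_t=f_\vartheta(U_t,e_{t-1})$. Write $k_\vartheta$ for the density of $K_\vartheta$. The likelihood given $e_0=x$ and the exact likelihood are

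$$\ell(\vartheta,x)=\prod_{t=1}^n k_\vartheta(U_t,e_{t-1}),\qquad p_\vartheta=\int_0^1\ell(\vartheta,x)\,dx .$$

The law of $(U_1,\dots,U_n)$ is $P^n_\vartheta$. The following is assumed throughout.

**Condition 1.**

- (A) Both copula densities are positive and real analytic, jointly in the parameter and their arguments, on a neighbourhood of $\Theta\times[0,1]^2$.
- (B) $|\partial_xf_\theta(u,x)|\ge c\,u(1-u)$ for some $c>0$, and $\partial_xK_\theta(\frac12\mid x)$ never vanishes.
- (C) Put $Q_\theta(u)=q_\theta(f_\theta(u,0),1)$. The map $\theta\mapsto Q_\theta$ is one-to-one, and the $d$ functions $\partial Q_\theta/\partial\theta_i$ are linearly independent for every $\theta$.

For MAG(1), (B) is a strict form of stochastic monotonicity, and $Q_\theta$ is the quantile–quantile curve of the two extreme conditional laws. We write $\omega\in\{-1,1\}$ for the sign of $\partial_xf$, and define

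$$A_t=|\partial_xf_\theta(U_t,W_{t-1})|,\qquad S_t=\sum_{j=1}^t\log A_j,\qquad \gamma(\theta)=E_\theta\log A_1 .$$

The set $\{\gamma=0\}$ is the boundary of local invertibility in the sense of Chan and Tong (2010). A sequence $\theta_n$ is *critical* if it converges to an interior point $\theta_*$ and $\sqrt n\,\gamma(\theta_n)\to\mu\in\mathbb R$. In that case we put

$$\sigma^2=\lim_{t\to\infty}t^{-1}\operatorname{Var}_{\theta_*}S_t,\qquad X(r)=\mu r+\sigma B(r),\quad 0\le r\le1,$$

where $B$ is a standard Brownian motion.

### 2.2. Valleys

For a finite sequence or a continuous function $F$ on a compact interval, let

$$D_j(F)=\max_{s_0\le t_1\le s_1\le\dots\le t_j\le s_j}\ \min_{1\le i\le j}\Big[\min\{F(s_{i-1}),F(s_i)\}-F(t_i)\Big].$$

Thus $D_j(F)\ge h$ means that $F$ has $j$ successive valleys of depth at least $h$. These are the valleys of Sinai (1982) and the $h$-extrema of Neveu and Pitman (1989). By $D_j(S)$ we mean the value for $(S_0,\dots,S_n)$.

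**Proposition 1** (Law of the depths). *Along a critical sequence, $\sigma>0$ and $n^{-1/2}(D_j(S))_{j\le d}$ converges in law to $(D_j(X))_{j\le d}$. Each $D_j(X)$ has a continuous distribution. If $\mu=0$, then for $a>0$*

$$P\{D_j(X)>a\}=2^{2j+1}\sum_{k\ge0}(-1)^k\binom{2j+k-1}{k}\Phi\Big(-\frac{2(j+k)a}{\sigma}\Big),\tag{2}$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix A.1. The Brownian calculation is classical.

Without a deep valley, nearby parameters cannot be told apart.

**Proposition 2** (Finite-sample bound). *There is a constant $C$ such that, for all $n$, all $\theta,\vartheta\in\Theta$ and all $h\ge0$,*

$$\operatorname{TV}(P_\theta^n,P_\vartheta^n)\le P_\theta\{D_1(S)>h\}+Cn^3e^h|\theta-\vartheta| .$$

*Proof.* See Appendix A.2.

### 2.3. Estimation

**Theorem 1** (Optimal precision at the boundary). *Let $\theta_n$ be critical.*

*a) If $\vartheta_n\in\Theta$ and $n^{-1/2}\log|\vartheta_n-\theta_n|\to-a$ with $0<a<\infty$, then*
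$$\operatorname{TV}(P^n_{\theta_n},P^n_{\vartheta_n})\longrightarrow P\{D_1(X)>a\}.$$

*b) The confidence sets $\mathcal C_n$ defined below satisfy $\sup_{\theta\in\Theta}P_\theta(\theta\notin\mathcal C_n)=O(n^{-b})$ for every $b>0$. Under $P_{\theta_n}$,*
$$\log\operatorname{diam}\mathcal C_n\le-D_d(S)+o_P(\sqrt n).$$

*c) Let the true parameter $\theta$ be drawn uniformly from the ball of radius $1/n$ around $\theta_n$. Then every sequence of estimators satisfies*
$$\log|\hat\theta_n-\theta|\ge-D_d(S)-o_P(\sqrt n).$$
*The reverse inequality holds, up to $o_P(\sqrt n)$, for any estimator chosen in $\mathcal C_n$. It also holds for the coordinatewise posterior median under the uniform prior on $\Theta$. For these estimators,*
$$-n^{-1/2}\log|\hat\theta_n-\theta|\ \xrightarrow{\ d\ }\ D_d(X).$$

*Proof.* See Appendices A.3–A.6.

To define $\mathcal C_n$, put

$$\lambda=(\log n)^2,\qquad m=\lceil n^{1/1000}\rceil,\qquad \rho=e^{-m^2}.$$

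Let $\mathcal G$ and $\mathcal N$ be maximal subsets of $\Theta$ whose points are at least $\exp(-n^{3/5})$ and $\rho$ apart, respectively. Divide time into blocks $[jm,(j+1)m)$. For $\psi\in\mathcal N$, run the recursion with parameter $\psi$ from every point of $[0,1]$ at the start of the block containing $t$. Set $w_t(\psi)=1$ if the resulting interval at time $t$ is longer than $n^{-2}$, and $w_t(\psi)=0$ otherwise.

The set $\mathcal C_n$ consists of all $\vartheta\in\Theta$ that pass two tests.

- (T1) The point $\vartheta^\circ\in\mathcal G$ nearest to $\vartheta$ satisfies $p_{\vartheta^\circ}\ge \exp(-n^{2/3})\max_{\psi\in\mathcal G}p_\psi$.
- (T2) Some $\vartheta$-orbit satisfies, for all $\psi\in\mathcal N$ with $|\psi-\vartheta|\le2\rho$ and all $0\le r<r'\le n$,

$$\Big|\sum_{r\le t<r'}\omega^tw_t(\psi)\big\{\mathbf 1(U_{t+1}\le\tfrac12)-K_\vartheta(\tfrac12\mid e_t)\big\}\Big|\le\lambda\Big(\sum_{r\le t<r'}w_t(\psi)\Big)^{1/2}.\tag{3}$$

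**Remarks 1.**

a) A test between two given parameters needs one valley, whereas estimation needs one valley per coordinate. For $d\ge2$ the two problems therefore have different exponential constants.

b) Some averaging is necessary in part c), since the constant estimator $\theta_n$ has no error at $\theta_n$.

c) Test (T2) is a multiresolution check of residuals in the manner of Davies and Kovac (2001). Without the weights, its signal and its noise would both be of order $\sqrt n$. The weights discard the many times at which all orbits nearly coincide.

d) On the normal scale, the critical Gaussian recursion has slope $\pm1$ and hence no valleys. Under Condition 1 the slope is always random.

## 3. Examples

For the Frank copula with parameter $\beta$,

$$\operatorname{logit}K_\beta(u\mid x)=g_\beta(u)-\beta x,\qquad g_\beta(u)=\log\frac{e^{\beta u}-1}{1-e^{-\beta(1-u)}},\qquad g_0=\operatorname{logit}.$$

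**Example 1** (Frank-MAG(1)). Let $\beta>0$. Then $\partial_xf=-\beta f(1-f)$ and $Q_\beta'(0)=e^\beta$, so Condition 1 holds. The slopes $A_t=\beta\varepsilon_t(1-\varepsilon_t)$ are independent, and

$$\gamma=\log\beta-2,\qquad \beta_*=e^2\approx7.39,\qquad\sigma^2=4-\pi^2/3 .$$

By (2) and Feller (1951), when $\mu=0$ the variable $D_1(X)$ has the law of half the range of $\sigma B$ on $[0,1]$. Its mean is $\sigma\sqrt{2/\pi}\approx0.67$.

**Example 2** (Frank copulas with $p=q=1$). Let the AR and MAG copulas be Frank with parameters $\alpha$ and $\beta$, where $\beta>0$ and $\beta\ne\alpha$ on $\Theta$. Then

$$g_\alpha(W_t)=g_\beta(U_t)-(\beta-\alpha)W_{t-1},\qquad A_t=|\beta-\alpha|/g_\alpha'(W_t),$$

which gives (B). Expanding $g_\beta(Q)=g_\beta(u)+\beta-\alpha$ at $u=0$ yields

$$Q(u)=e^{\beta-\alpha}u+e^{\beta-\alpha}(1-e^{\beta-\alpha})\tfrac\beta2\coth\tfrac\beta2\;u^2+O(u^3).$$

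Since $\beta\coth(\beta/2)$ has positive derivative, (C) holds. The boundary is $|\beta-\alpha|=\exp\int_0^1\log g_\alpha'(y)\,dy$. On it, the precision for $(\alpha,\beta)$ is governed by the second deepest valley.

**Example 3** (Plackett-MAG(1)). For $\theta>1$ and $z=1+(\theta-1)x-(\theta+1)u$,

$$K_\theta(u\mid x)=\tfrac12-\tfrac12z\{z^2+4\theta u(1-u)\}^{-1/2}.$$

Hence $Q_\theta'(0)=\theta^2$ and $A_t=2(\theta-1)\{\varepsilon_t(1-\varepsilon_t)\}^{3/2}\{\theta U_t(1-U_t)\}^{-1/2}$. Condition 1 holds, and $\gamma=\log\{2(\theta-1)/\sqrt\theta\}-2$ vanishes at $\theta_*\approx15.6$.

## 4. Discussion

For the Gaussian copula, the critical value is where two representations of one process meet. For the copulas considered here, it is where the data identify the parameter to a number of digits of order $\sqrt n$. That number is random even in the limit, and Theorem 1 gives its law.

The theorem assumes a known marginal distribution and does not cover unbounded densities such as those of the Gumbel, Clayton and $t$ copulas. It is asymptotic, and the tuning constants of $\mathcal C_n$ were chosen to simplify the proof. It concerns the posterior and $\mathcal C_n$; we make no claim about the global maximizer of the likelihood. Higher orders, where a product of random matrices replaces the scalar slope, remain open.

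## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They depend only on the model and, for critical sequences, on a bound for $\sqrt n|\gamma(\theta_n)|$. An event is *negligible* if its probability is $O(n^{-b})$ for every $b$, uniformly in its indices. A union of polynomially many negligible events is negligible.

### A.1. Preliminaries and proof of Proposition 1

**The recursion.** Put $b_t=\nabla_\theta f_\theta(U_t,W_{t-1})$. Since $U_t=q_\theta(W_t,W_{t-1})$, we can write $A_t=A(W_{t-1},W_t)$ and $b_t=b(W_{t-1},W_t)$ with analytic functions $A$ and $b$.

We have $f(0,x)=0$, $f(1,x)=1$ and $\partial_uf>0$. Thus $\partial_xf$ and $\nabla_\theta f$ are $u(1-u)$ times analytic functions. By (B),

$$A(x,y)\asymp y(1-y),\qquad |b_t|\le CA_t,$$

and both $\log|\partial_xf|$ and $\nabla_\theta f/\partial_xf$ are Lipschitz in $(\theta,x)$, uniformly in $u$. For a $\vartheta$-orbit put $\delta=|\vartheta-\theta|$ and $\xi_t=\omega^t(e_t-W_t)$. The mean value theorem gives

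$$\xi_t=\tilde A_t\xi_{t-1}+\omega^tb_t\cdot(\vartheta-\theta)+O(\delta^2A_t),\qquad \tilde A_t=A_te^{O(|\xi_{t-1}|+\delta)}.\tag{4}$$

For $i\in\{0,1\}$ let $G_i(y)=f_\vartheta(q_\theta(y,i),i)$. With $u=q_\theta(y,0)$ we have $G_0(y)=f_\vartheta(Q_\vartheta(u),1)$ and $G_1(y)=f_\vartheta(Q_\theta(u),1)$. By (C) and compactness, $\|Q_\vartheta-Q_\theta\|_\infty\ge c\delta$. This gives the first of the bounds

$$\sup_y|G_0(y)-G_1(y)|\ge c\delta,\qquad \sup_y|v\cdot\{b(0,y)-b(1,y)\}|\ge c\quad(|v|=1).\tag{5}$$

The second follows for interior $\theta$ by letting $\vartheta\to\theta$ in direction $v$.

**The walk.** The transition density of $W$ lies in $[c,C]$, so the chain is uniformly geometrically ergodic. Hence $H_\theta(x)=\sum_{t\ge1}E_x(\log A_t-\gamma)$ is bounded, and

$$Y_t=S_t-\gamma t+H_\theta(W_t)-H_\theta(W_0)$$

is a martingale. Its increments equal $\log\{W_t(1-W_t)\}+O(1)$. They have uniformly exponential tails and conditional variances in $[c,C]$. In particular $\sigma>0$.

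By Bernstein's inequality, outside a negligible event $|S_t-S_s-\gamma(t-s)|\le\frac12\lambda\sqrt{t-s}$ for all $s<t\le n$. One side of any valley runs against the drift. So, outside a negligible event,

$$D_1(S)\le\lambda\sqrt n\quad\text{for any }\theta,\qquad |S_t-S_s|\le\lambda\sqrt{t-s}\quad\text{for critical sequences}.\tag{6}$$

Uniform ergodicity gives a law of large numbers for the conditional variances, with a limit continuous in $\theta$. The martingale invariance principle therefore gives $T^{-1/2}Y_{\lfloor T\cdot\rfloor}\Rightarrow\sigma B$ whenever $T\to\infty$ and $\theta\to\theta_*$, uniformly in the initial state.

*Proof of Proposition 1.* Each $D_j$ is Lipschitz in the supremum norm, which gives the convergence.

Let $\mu=0$. Wait until $X$ has fallen by $a$ from its running maximum. Then restart and wait until it has risen by $a$ from its running minimum, and continue alternately. We have $D_j(X)\ge a$ exactly when $2j$ such stages are completed by time 1. By Lévy's theorem the durations are independent copies of the exit time of $\sigma B$ from $(-a,a)$. Their sum has Laplace transform

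$$\operatorname{sech}^{2j}z=4^j\sum_{k\ge0}(-1)^k\binom{2j+k-1}{k}e^{-2(j+k)z},\qquad z=a\sqrt{2s}/\sigma.$$

Termwise inversion gives (2), and hence continuity. Continuity for $\mu\ne0$ follows from the Cameron–Martin theorem. ∎

The next two lemmas will also be applied after stopping times, with $S$ restarted at zero.

**Lemma 1.** *Along a critical sequence, let $N\to\infty$ with $N\le\sqrt n$. The following hold from any initial state.*

*(i) If $1\le H\le N^{1/4}$, each of $S$ and $-S$ has probability at least $c/N$ of reaching $H$ within $N$ steps while staying above $-C$.*

*(ii) $P(\max_{t\le N}S_t\le C)\ge c/(\lambda\sqrt N)$.*

*Proof.* Up to time $N$ we have $S=Y+O(1)$. Let $T=\pm Y$, and let $\nu$ be its exit time from $(-1,H+C)$, capped at $N$. Then

$$cE\nu\le ET_\nu^2\le C(H^2+\log^2N)\le C\sqrt N .$$

The probability of no exit is therefore $O(N^{-1/2})$. From $ET_\nu=0$ and the Cauchy–Schwarz inequality,

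$$P(\text{exit below})\le CN^{-1/4}+C\{\sqrt N\,P(\text{exit above})\}^{1/2}.$$

This proves (i). For (ii), let $F$ be the event that $-Y>-1$ up to time $N$. Optional stopping gives $1-P(F)\le E(-Y_N;F)\le\lambda\sqrt N P(F)+o(1)$. ∎

**Lemma 2.** *Let $1\le\nu\le N$, and let $\overline S$ and $\underline S$ be the maximum and minimum of $S_t$ over $0\le t<\nu$. Suppose that $N^2e^{\overline S}(\Delta+\delta e^{-\underline S})$ is smaller than a suitable constant. Then every orbit starting within $\Delta$ of $W_0$, with parameter within $\delta$ of $\theta$, satisfies*

$$|e_t-W_t|\le Ce^{S_t}(\Delta+N\delta e^{-\underline S}),\qquad t\le\nu .$$

*For two such orbits with the same parameter, $|e_t-e_t'|\asymp e^{S_t}|e_0-e_0'|$.*

*Proof.* Note that $N\delta\le1$. As long as $\sum_{j<t}|\xi_j|\le1$, all partial products of $\tilde A_j/A_j$ up to time $t$ are bounded, and iterating (4) gives the stated bound at $t$. These bounds sum to at most 1 over $t<\nu$, which closes the induction. The second claim follows from the mean value theorem and the same summability. ∎

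### A.2. Proof of Proposition 2

Fix the data. Regard $e_t$, $S_t$ and $b_t$ as functions of $(\vartheta,x)$, computed along the orbit. Put

$$R_t=\sum_{j=1}^t\omega^je^{-S_j}b_j\in\mathbb R^d .$$

Differentiating the recursion gives $\omega^tde_t=e^{S_t}(dx+R_t\cdot d\vartheta)$. For a time interval $J$ define

$$\tau_J=\sum_{t\in J}\omega^te_t,\qquad Z_J=\sum_{t\in J}e^{S_t},\qquad \bar R_J=Z_J^{-1}\sum_{t\in J}e^{S_t}R_t .$$

Then

$$d\tau_J=Z_J(dx+\bar R_J\cdot d\vartheta).\tag{7}$$

For $t,l\in J$ we have $e^{S_t+S_l}/Z_J\le e^{\min(S_t,S_l)}$. Also $|R_t-R_l|\le Cn\,e^{-S_*}$, where $S_*$ is the minimum of $S$ between $t$ and $l$. Summing over $l$ gives

$$e^{S_t}|R_t-\bar R_J|\le Cn^2e^{D_1(S|_J)},\qquad t\in J.\tag{8}$$

In particular, if $d\tau_J=0$, then $|de_t|\le Cn^2e^{D_1(S|_J)}|d\vartheta|$ on $J$.

Take $J=[0,n]$. We may assume that $\eta=n^3e^h|\theta-\vartheta|$ is small. Let $F$ be the set of $x\in[C\eta,1-C\eta]$ whose $\theta$-orbit has $D_1(S)\le h$. Starting from such an $x$, move the parameter linearly from $\theta$ to $\vartheta$ in unit time, keeping $\tau_J$ fixed.

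While $D_1(S)\le h+1$, each $e_t$ moves at speed $O(\eta/n)$. Hence $S_t$, $\log\ell$ and $\log Z_J$ move at speed $O(\eta)$. The depth therefore stays below $h+1$ and the motion can be completed. The resulting map $x\mapsto x'$ is one-to-one, and by (7) its derivative is $1+O(\eta)$. Thus

$$\min(p_\theta,p_\vartheta)\ge(1-C\eta)\int_F\ell(\theta,x)\,dx .$$

Since $\ell(\theta,\cdot)$ is the joint density of $(W_0,U_1,\dots,U_n)$, integrating over the data proves the claim. ∎

### A.3. Different valleys give independent constraints

For $s<t<s'-1$ put $M(s,t,s')=e^{S_t}(R_{s'}-R_s)$, computed along the true path. This Melnikov-type sum depends only on $W_s,\dots,W_{s'}$.

We use the Cartan–Remez inequality (see Brudnyi, 1999). Let $g\not\equiv0$ be holomorphic on a fixed complex neighbourhood of $[0,1]$, and write $\|g\|=\sup_{[0,1]}|g|$. If $|g|\le e^{H}\|g\|$ on that neighbourhood, with $H\ge1$, then

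$$\operatorname{Leb}\{z\in[0,1]:|g(z)|\le\eta\|g\|\}\le C\eta^{c/H},\qquad0<\eta<1.\tag{9}$$

**Lemma 3.** *Let $\theta$ be interior.*

*(i) Let $v$ be a unit vector that may depend on $(W_j)_{j\notin\{t,t+1\}}$. The event $|v\cdot M(s,t,s')|<e^{-2\lambda^2}$ is negligible.*

*(ii) Outside a negligible event, the following holds for all $k\le d$ and all $s_0<t_1<s_1<\dots<s_k\le n$ with $t_i<s_i-1$. The $k\times d$ matrix with rows $M(s_{i-1},t_i,s_i)$ has all $k$ singular values at least $e^{-3\lambda^2}$.*

*Proof.* Write $(x,z,y)=(W_{t-1},W_t,W_{t+1})$. Given all other states, $(z,y)$ has a bounded density. The quantity $\omega^{t+1}A_{t+1}\,v\cdot M(s,t,s')$ equals

$$g(z)=T_-A(x,z)A(z,y)+T_++v\cdot\{b(z,y)+\omega A(z,y)b(x,z)\},$$

where $T_-$ and $T_+$ do not depend on $z$. Both $A(x,z)$ and $b(x,z)$ vanish at $z=0$ and $z=1$. Hence

$$g(0)-g(1)=\chi(y):=v\cdot\{b(0,y)-b(1,y)\}.$$

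By (5) and (9), $|\chi(y)|\ge e^{-\lambda}$ outside a negligible event. In that case $\|g\|\ge e^{-\lambda}/2$. Moreover $y(1-y)\ge ce^{-\lambda}$, because $|\chi(y)|\le Cy(1-y)$. Evaluating $g$ at $0$ and $\frac12$ gives

$$1+|T_+|+|T_-|\le Ce^{\lambda}(1+\|g\|)\le Ce^{2\lambda}\|g\| .$$

So (9) applies to $g$ with $H=3\lambda$. Taking $\eta=e^{-\lambda^2}$ and using $A_{t+1}\le C$ proves (i).

For (ii), apply (i) to each row with $v$ orthogonal to the other rows. Each row is then at distance at least $e^{-2\lambda^2}$ from the span of the others. The smallest singular value is at least $k^{-1/2}e^{-2\lambda^2}$. There are only polynomially many choices of times. ∎

### A.4. Coverage and a first localization

**Coverage.** Let $\theta\in\Theta$ be arbitrary. By Proposition 2 and (6), $\operatorname{TV}(P^n_\theta,P^n_{\theta^\circ})$ is smaller than every power of $n$. Under $P_{\theta^\circ}$, Markov's inequality shows that (T1) fails with probability at most $|\mathcal G|\exp(-n^{2/3})$. Since $\log|\mathcal G|\le Cn^{3/5}$, failure of (T1) is negligible under $P_\theta$.

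For (T2) take $e=W$. The summands in (3) are then martingale differences bounded by 1, with predictable weights. Apply Azuma's inequality to the first $j$ terms of weight one from time $r$ onwards. A union bound over $r$, $j$ and the boundedly many relevant $\psi$ shows that failure is negligible. This proves the coverage statement in part b).

From now on $\theta=\theta_n$ is critical.

**Lemma 4.** *For large $n$, if $\delta=|\vartheta-\theta|\ge\rho/2$, then $\int\sqrt{p_\theta p_\vartheta}\le\exp(-n^{3/4})$.*

*Proof.* Let $d_t$ be the absolute difference between the probabilities of $\{U_{t+1}\le\frac12\}$ given $U_1,\dots,U_t$ under $\theta$ and under $\vartheta$. Put $V=\sum_{t<n}d_t^2$ and $\Lambda=p_\vartheta/p_\theta$. The one-step Hellinger affinity is at most $e^{-d_t^2/2}$, so $E_\theta(\sqrt\Lambda e^{V/2})\le1$. Hölder's inequality, applied to $\sqrt\Lambda=(\sqrt\Lambda e^{V/2})^{1/3}\Lambda^{1/3}e^{-V/6}$, gives

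$$E_\theta\sqrt\Lambda\le(E_\theta e^{-V/2})^{1/3}.\tag{10}$$

Put $N=m^9$ and $H=\log(N^{-3}/\delta)\le N^{1/4}$. We show that, given any past, with probability at least $cN^{-8}$ one of the next $3N$ values of $d_t$ exceeds $cN^{-3}$. Consider four stages, omitting the second and fourth if $H<1$.

1. The next state is at most $N^{-3}$. This has probability at least $cN^{-3}$. All $\theta$-orbits and $\vartheta$-orbits are then within $CN^{-3}$ of $W$.

2. The walk descends by $H$ as in Lemma 1(i), and we stop at the first passage. By Lemma 2, all these orbits are now within $CN\delta$ of $W$. If $H<1$, this already holds after stage 1.

3. The next state $z$ lies within $N^{-3}$ of an endpoint $i\in\{0,1\}$, and the following state $y$ satisfies $|G_0(y)-G_1(y)|\ge c\delta$. Such $y$ have measure at least $c$, by (5) and because $G_0-G_1$ is $C\delta$-Lipschitz.

4. The walk ascends by $H$ as in Lemma 1(i), and we stop at the first passage.

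In stage 3, (4) shows that all orbits are within $C\delta/N^2$ of $z$. The map $z\mapsto f_\vartheta(q_\theta(y,z),z)$ is constant when $\vartheta=\theta$, so it is $C\delta$-Lipschitz. One step later, therefore, all $\theta$-orbits are within $C\delta/N^2$ of $y$, and all $\vartheta$-orbits are within $C\delta/N^2$ of $G_i(y)=y+O(\delta)$.

Let $\zeta$ be $\delta$ times the product of the $A_t$ in stage 4, so that $\zeta\ge cN^{-3}$. By Lemma 2, the $\vartheta$-orbits from $G_0(y)$ and $G_1(y)$ end at least $c\zeta$ apart, while the clusters of orbits have diameter $O(\zeta/N^2)$. By (B), at one of these two endpoints $K_\vartheta(\frac12\mid\cdot)$ differs from $K_\theta(\frac12\mid W_t)$ by at least $c\zeta$.

Which one does so depends only on $y$ and the later states. Given these and the earlier states, $z$ lies near the corresponding $i$ with probability at least $cN^{-3}$. Predictive probabilities are averages over orbits, so in that case $d_t\ge c\zeta$. Multiplying the probabilities of the stages proves the claim.

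Applying the claim to successive blocks gives $E_\theta e^{-V/2}\le\exp(-cnN^{-15})$. Now use (10). ∎

By Lemma 4 and Markov's inequality, outside a negligible event $p_\psi\le\exp(-2n^{2/3})p_\theta$ for every $\psi\in\mathcal G$ with $|\psi-\theta|\ge\rho/2$. Outside a negligible event we also have $p_{\theta^\circ}\ge p_\theta/2$. Test (T1) then forces

$$\mathcal C_n\subset\{\vartheta:|\vartheta-\theta|\le\rho\}.\tag{11}$$

### A.5. Proof of Theorem 1, parts a) and b)

**Lemma 5.** *Outside a negligible event the following holds. Let $\vartheta\in\mathcal C_n\setminus\{\theta\}$, put $L=-\log|\vartheta-\theta|$, and let $e$ be an orbit satisfying (T2). Then, on every time interval of length at most $\lambda L^2$,*

$$\sum_t|\xi_t|\le\lambda^CLm^{-1/4}=o(L).$$

*Proof.* By (11), $L\ge m^2$. Let $\psi\in\mathcal N$ be nearest to $\theta$. It is within $2\rho$ of both $\theta$ and $\vartheta$, so both $e$ and $W$ satisfy (3) with $w_t=w_t(\psi)$. Within one block, a parameter change of $2\rho$ moves an orbit by at most $C^m\rho=o(n^{-2})$. Hence $w_t=0$ implies $|\xi_t|\le2n^{-2}$.

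*Few times have weight one.* Put $N=\lceil\lambda^4\rceil$ and start at any stopping time in a block. By Lemma 1, the following sequence of events has conditional probability at least $\lambda^{-C}m^{-1/2}$. The next state is at most $N^{-3}$, the walk then descends by $\lambda$ as in part (i), and it then rises by at most $C$ during $m$ steps.

In that case Lemma 2 keeps all $\theta$-orbits within $Ce^{-\lambda}$ of $W$ from the end of the descent to the end of the block. So at most $N+2$ further times in the block have weight one. By the strong Markov property, outside a negligible event every block has at most $\lambda^C\sqrt m$ such times. An interval of length $\lambda L^2$ therefore has at most $\lambda^CL^2m^{-1/2}$ of them.

*The sign of $\xi$ is constant over long runs.* Put $\delta=e^{-L}$ and consider the maximal runs of times with $|\xi_t|>\sqrt\delta$. By (4), $\xi_t$ has constant sign on each run. Call a run *large* if $|\xi_t|>n^{-2}$ somewhere on it.

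A run that starts after time 0 starts with $|\xi_t|\le C\sqrt\delta$. Until $n^{-2}$ is exceeded, it satisfies $|\xi_t|\le(1+Cn^{-2})A_t|\xi_{t-1}|$. For the run to be large, $S$ must therefore rise by at least $L/3$. By (6), this takes at least $(L/3\lambda)^2$ steps. So at most $C\lambda^3$ large runs meet the given interval.

On the part of each large run that lies in the interval, subtract the two instances of (3). By (B) and the constant sign of $\xi_t$,

$$c\sum w_t|\xi_t|\le2\lambda\Big(\sum w_t\Big)^{1/2}+Cn\delta\le\lambda^CLm^{-1/4}.$$

All remaining times together contribute $O(1/n)$. ∎

For $0<\eta\le1/10$, call $s<t<s'$ an *$(L,\eta)$-valley* if:

- $s'-s\le\lambda L^2$, and $S_t$ is the minimum of $S$ on $[s,s']$;
- $\min(S_s,S_{s'})\ge S_t+(1+\eta)L$;
- for some interval $I$ with $t\in I\subset[s,s']$, we have $S\le S_t+L/2$ on $I$ and $S\ge S_t+\eta L$ on $[s,s']\setminus I$.

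Upward steps of $S$ are bounded, so $t<s'-1$ when $L$ is large.

**Lemma 6.** *Fix $\eta$. In the setting of Lemma 5, put $v=(\vartheta-\theta)/|\vartheta-\theta|$. For large $n$, every $(L,\eta)$-valley satisfies $|v\cdot M(s,t,s')|\le e^{-\eta L/2}$.*

*Proof.* Let $\tilde S$ denote the partial sums of $\log\tilde A_j$, and shift both walks so that $S_t=\tilde S_t=0$. By Lemma 5, $|\tilde S-S|=o(L)$ on $[s,s']$. Note also that $n=e^{o(L)}$. From (4), for $s\le r\le s'$,

$$e^{-\tilde S_r}\xi_r-e^{-\tilde S_s}\xi_s=\delta\sum_{j=s+1}^re^{-\tilde S_j}\{\omega^jb_j\cdot v+O(\delta A_j)\}.\tag{12}$$

The $j$-th summand is at most $e^{-S_{j-1}+o(L)}$ in absolute value. At $r=s$ and $r=s'$ we have $|e^{-\tilde S_r}\xi_r|\le\delta e^{-\eta L+o(L)}$.

It follows that $|\xi_r|\le\delta e^{S_r+o(L)}$ throughout, so $|\xi_r|\le e^{-L/3}$ on $I$. Hence $|\tilde S_j-S_j|\le e^{-L/4}$ whenever $j-1\in I$. Every other summand is at most $e^{-\eta L+o(L)}$, with or without the tilde. Take $r=s'$ in (12) and divide by $\delta$ to obtain

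$$|v\cdot M(s,t,s')|\le e^{-\eta L+o(L)}+e^{-L/5}.\qquad∎$$

**Part b).** Fix $\eta$. Since $L\ge m^2\gg\lambda^2$, Lemmas 3(ii) and 6 have the following consequence outside a negligible event. If $S$ has $d$ successive $(L,\eta)$-valleys, then no point of $\mathcal C_n$ is at distance $e^{-L}$ from $\theta$. Fix a small $a>0$. We find such valleys in two ranges of $L$.

*The range $m^2\le L\le a\sqrt n$.* Let $L_0\in[m^2/2,a\sqrt n]$ be a power of two. Divide time into windows of length $L_0^2$, and rescale the increments of $S$ in each window by $L_0$. Consider the piecewise linear function that goes from $0$ to $-3$ and back $d$ times.

The rescaled drift $\gamma L_0$ is bounded. By the invariance principle, each window therefore stays within $1/100$ of this function with conditional probability at least $c$. Such a window contains $d$ successive $(L,1/10)$-valleys for every $L\in[L_0,2L_0]$; for $I$, take the times in each valley at which the function is below $-11/4$. The probability that some $L_0$ has no such window is at most

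$$\sum_{L_0}(1-c)^{\lfloor n/L_0^2\rfloor}\le Ca^2 .$$

*The range $a\sqrt n\le L\le D_d(S)-a\sqrt n$.* Here $n\le\lambda L^2$ for large $n$. Use a Skorokhod representation in which $n^{-1/2}S_{\lfloor n\cdot\rfloor}\to X$ uniformly. Choose $d$ successive valleys of $X$ with rational endpoints and depth greater than $D_d(X)-a/2$.

Almost surely each of them has a unique minimum. Take an interval around it on which $X$ exceeds that minimum by at most $a/3$. On the rest of the valley the excess is bounded away from zero. So, for some random $\eta>0$ and all large $n$, these valleys yield $(L,\eta)$-valleys for every $L$ in the range. Fixing $\eta$ small makes the exceptional probability arbitrarily small.

Letting $a\downarrow0$, we obtain

$$\sup_{\vartheta\in\mathcal C_n}\log|\vartheta-\theta|\le-D_d(S)+o_P(\sqrt n).\tag{13}$$

This proves b).

**Part a).** Apply Proposition 2 with $h=a'\sqrt n$ and let $a'\uparrow a$. With Proposition 1 this gives $\limsup\operatorname{TV}\le P\{D_1(X)>a\}$.

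For the converse, the event $\{\vartheta_n\notin\mathcal C_n\}$ is negligible under $P_{\vartheta_n}$. Now work under $P_{\theta_n}$ with $L=-\log|\vartheta_n-\theta_n|$. On $\{D_1(X)>a\}$, the preceding argument yields an $(L,\eta)$-valley for some $\eta>0$ and all large $n$. The direction of $\vartheta_n-\theta_n$ is deterministic, so Lemmas 3(i) and 6 exclude $\vartheta_n$ from $\mathcal C_n$. Hence

$$\liminf P_{\theta_n}(\vartheta_n\notin\mathcal C_n)\ge P\{D_1(X)>a\}.\qquad∎$$

### A.6. Proof of Theorem 1, part c)

Let $\mathcal B_n$ be the ball of radius $1/n$ around $\theta_n$. Since $\gamma$ is Lipschitz, every sequence chosen from these balls is critical with the same $\mu$. Fix $a,\eta>0$, and put $h=a\sqrt n$ and $r=e^{-h-3\eta\sqrt n}$.

Let $E$ be the event that all of the following hold:

- $\theta\in\mathcal B_n$, $|\hat\theta_n-\theta|\le r$ and $W_0\in[1/n,1-1/n]$;
- the conclusion of Lemma 3(ii);
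- $D_{k+1}(S)\le h$ and $D_k(S)\ge h+\eta\sqrt n$ for some $0\le k<d$, where $D_0=\infty$.

We show that $E$ is exponentially unlikely under the uniform prior on $\Theta$. Under this prior, the posterior density of the parameter and the initial state is proportional to $\ell(\vartheta,x)$.

*Cutting at the deep valleys.* On $E$, consider the sequences $s_0<t_1<\dots<t_k<s_k$ whose $k$ valleys all have depth at least $h+\eta\sqrt n$. Choose one that maximizes $\sum S_{s_i}-\sum S_{t_i}$. Put $t_0=0$, $t_{k+1}=n$ and $J_i=[t_i,t_{i+1}]$. By maximality, $s_i$ maximizes $S$ on $J_i$, and $t_i$ minimizes $S$ on $[s_{i-1},s_i]$ for $1\le i\le k$.

We claim that $D_1(S|_{J_i})\le h$. Otherwise $J_i$ contains a valley $s<t<s'$ of depth greater than $h$, and by symmetry we may assume $t<s_i$. Then $(s,t,s_i)$ has depth greater than $h$. If $i\ge1$, so does $(s_{i-1},t_i,s)$, because $S_t\ge S_{t_i}$. In either case $D_{k+1}(S)>h$, a contradiction.

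Put $M_i=M(s_{i-1},t_i,s_i)$ and $\bar M_i=e^{S_{t_i}}(\bar R_{J_i}-\bar R_{J_{i-1}})$. Each $M_i$ is a sum of at most $n$ bounded terms. Applying (8) at the two adjacent peaks gives

$$|\bar M_i-M_i|\le Cn^2e^{-\eta\sqrt n}.\tag{14}$$

By Lemma 3(ii) and the Cauchy–Binet formula, the matrix $\bar M$ with rows $\bar M_i$ has a $k\times k$ minor $\mathfrak m$ with $|\mathfrak m|\ge e^{-C\lambda^2}$. For $k=0$ put $\mathfrak m=1$. Call the $d-k\ge1$ coordinates of the parameter outside this minor *free*. The choices of $k$, the times and the minor divide $E$ into polynomially many types.

*A flow that preserves the deep valleys.* Fix the data and a type, and consider the map

$$\Psi(\vartheta,x)=(\tau_{J_0},\dots,\tau_{J_k},\vartheta^{\rm free})\in\mathbb R^{d+1}.$$

By (7), after subtracting consecutive normalized rows,

$$|\det D\Psi|=|\mathfrak m|\prod_{i=0}^kZ_{J_i}\prod_{i=1}^ke^{-S_{t_i}}.\tag{15}$$

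Where this is non-zero, consider the flow that increases the first free coordinate at unit speed and keeps the other components of $\Psi$ fixed. Along it, $\bar M\,d\vartheta=0$.

Start the flow at a point of $E$ of the given type. Suppose that the parameter and all $e_t$ have so far moved by at most $e^{-\eta\sqrt n/2}$. Then $S_t$, $\log\ell$ and $M_i$ have changed by at most $e^{-\eta\sqrt n/3}$, and (14) still holds. So $\mathfrak m$ has changed by a factor $1+o(1)$. Cramer's rule bounds the speed of the parameter by $e^{C\lambda^2}$, and (8) bounds the speed of each $e_t$ by $e^{h+o(\sqrt n)}$.

By continuity, the supposition remains valid up to time $e^{-h-\eta\sqrt n}$. During this time the flow stays in $\Theta\times[0,1]$, and $\ell$ and (15) change by factors $1+o(1)$. The flow is one-to-one, and locally it is a translation in the coordinates $\Psi$. It therefore multiplies the posterior mass of this part of $E$ by $1+o(1)$.

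The images at the times $3jr$, for $1\le j\le e^{\eta\sqrt n}$, are disjoint. Indeed, on $E$ the first free coordinate lies within $r$ of the corresponding coordinate of $\hat\theta_n$, which is fixed by the data. So each type has posterior probability at most $2e^{-\eta\sqrt n}$.

*The lower bound.* Summing over types and conditioning on $\theta\in\mathcal B_n$ cost only polynomial factors. Thus $P(E)\to0$ in the setting of part c). For $a'>a$ and $3\eta\le a'-a$, it follows that

$$\limsup_nP\big\{|\hat\theta_n-\theta|\le e^{-a'\sqrt n},\ D_d(S)\le a\sqrt n\big\}\le\sum_{1\le j<d}P\{a\le D_j(X)\le a+\eta\}.$$

The right side tends to zero as $\eta\downarrow0$, by Proposition 1. Since $D_d(S)/\sqrt n$ is tight, a finite grid of values of $a$ gives

$$\log|\hat\theta_n-\theta|\ge-D_d(S)-o_P(\sqrt n).$$

*Attainment.* For estimators in $\mathcal C_n$, the reverse inequality is (13). Under the uniform prior on $\Theta$, the expected posterior mass outside $\mathcal C_n$ equals the average non-coverage probability, which is $O(n^{-b})$ for every $b$. This remains true after conditioning on $\theta\in\mathcal B_n$.

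With probability tending to one, $\mathcal C_n$ therefore has posterior mass greater than $\frac12$. The coordinatewise median is then within $\sqrt d\,\sup_{\vartheta\in\mathcal C_n}|\vartheta-\theta|$ of $\theta$, and (13) applies again. Proposition 1 gives the limit law. ∎
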